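\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\zb}[1]{\boldsymbol{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{Fast evaluation of exponential sums\\ with complex exponents at complex nodes}
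\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kunis and Melzer evaluate a sum of $N$ powers with real exponents in $[1,N]$ at $N$ nodes in the unit disk in $\cO(N\log\frac1\varepsilon\log^2\frac N\varepsilon)$ operations. We admit complex exponents and lower the cost. For arbitrary complex $|\xi_k|\le N$, $|w_j|\le1$, and for $\e^{-N}\le\varepsilon<\frac13$, the $N$ sums $\sum_{k=1}^N\hat f_k\e^{\xi_kw_j}$ are computed in $\cO(N\log N+N\log^2\log\frac1\varepsilon)$ floating point operations with mantissas of $\cO(\log\frac N\varepsilon)$ bits. The error at each node is at most $\varepsilon$ times the largest term at that node. The same cost holds for the unit disk problem, with its original error bound, if $\varepsilon\ge\e^{-\sqrt N}$. The method splits the kernel, by means of convex duality, into one-dimensional Fourier transforms of total length $\cO(N)$.
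\end{abstract}

\noindent\textbf{Key words.} exponential sums, nonequispaced fast Fourier transform, discrete Laplace transform, multipoint evaluation, Macbeath regions.

\smallskip
\noindent\textbf{AMS subject classifications.} 65T50, 65Y20, 30E10, 52A27.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Fast algorithms for evaluating
\begin{equation}\label{eq:f}
 f(w)=\sum_{k=1}^N\hat f_k\e^{\xi_kw}
\end{equation}
at nodes $w_1,\dots,w_N$ are classical when the kernel only oscillates or only decays. The first case is covered by the fast Fourier transform (FFT) \cite{CoTu65} and its variants for nonequispaced data \cite{DuRo93,ElSt98,GrLe04}, which reach accuracy $\varepsilon$ in $\cO(N\log\frac N\varepsilon)$ operations if $|\xi_kw_j|=\cO(N)$. The second case is the discrete Laplace transform \cite{Ro88,St92}. Andersson \cite{An13} admits a small amount of decay in a Fourier transform. Kunis and Melzer \cite{KuMe17} treat real exponents $\xi_k\in[1,N]$ and arbitrary nodes $z_j=\e^{w_j}$ in the unit disk. They reach the error $\varepsilon\|\zb{\hat f}\|_1$ in
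\begin{equation}\label{eq:KM}
 \cO\Big(N\log\frac1\varepsilon\,\log^2\frac N\varepsilon\Big)
\end{equation}
operations. For complex exponents, they outline an approach in which nodes and exponents have to sample smooth curves.

More is known for integer exponents. Reif \cite{Re99} and Pan \cite{Pa17} use multipole expansions. For $m$ nodes in the unit disk, with $m$ somewhat larger than the degree, Reif needs $\cO(\log m+\log^2\log\frac1\varepsilon)$ exact operations per node. Moroz \cite{Mo21} obtains nearly linear bit complexity in the unit disk. Imbach and Moroz \cite{ImMo23} extend this to the whole plane and, using the Newton polygon, to an error relative to the size of the terms. All these methods rely on the exponents lying on a line. If both the nodes $|w_j|\le1$ and the exponents $|\xi_k|\le N$ are scattered in the plane, then $\im(\xi w)$ is the phase of a two-dimensional Fourier transform with about $N^2$ modes. A Taylor expansion of degree $\cO(N)$ and two fast Vandermonde products still need only $\cO(N\log^2N)$ operations, but on numbers with about $N$ bits. We know of no earlier algorithm of nearly linear bit complexity for this case.

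Our main result, Theorem~\ref{thm:main}, provides one. For complex $|w_j|\le1$, $|\xi_k|\le N$, and $\e^{-N}\le\varepsilon<\frac13$, it takes
\begin{equation}\label{eq:new}
 \cO\Big(N\log N+N\log^2\log\frac1\varepsilon\Big)
\end{equation}
operations with mantissas of $\cO(\log\frac N\varepsilon)$ bits, all precomputation included. The error at $w_j$ is at most $\varepsilon\max_k|\hat f_k\e^{\xi_kw_j}|$. The theorem also replaces \eqref{eq:KM} by \eqref{eq:new} in the unit disk problem for $\varepsilon\ge\e^{-\sqrt N}$. For smaller $\varepsilon$, the bound \eqref{eq:KM} exceeds the cost of direct summation.

The logarithm of the largest term in \eqref{eq:f} is a convex function of $w$. We use this function and its conjugate to group the nodes and the exponents into thin parallelograms. On each pair of parallelograms, the kernel is either negligible or essentially a one-dimensional Fourier kernel. The parallelograms play the role of Macbeath regions \cite{Ma52,BaLa88}, whose behavior under duality was studied by Arya, Arya, da Fonseca, and Mount \cite{AAFM22}. The new ingredients are this reduction and Theorem~\ref{thm:size}, which shows that all the resulting Fourier transforms together have linear length.

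Section~\ref{sect:grid} adapts known gridding techniques to narrow strips, Section~\ref{sect:dec} constructs the decomposition, and Section~\ref{sect:main} combines the two. The constants in our analysis are large, and we report no numerical experiments.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sect:pre}

We compute with floating point numbers of unit roundoff $\delta$, without overflow or underflow. An \emph{operation} is an arithmetic operation, a comparison, a rounding to an integer, a memory access, or an evaluation of $\exp$ or $\log$. A radix-two FFT of length $H$ takes $\cO(H\log H)$ operations and has relative error $\cO(\delta\log H)$ in the Euclidean norm \cite[Ch.~24]{Hi02}. The norm $\|\zb M\|_{1\to\infty}$ is the largest modulus of an entry of $\zb M$.

We identify $\C$ with $\R^2$ and use the symmetric, nondegenerate bilinear form
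\begin{equation*}
 \ip{\xi}{w}:=\re(\xi w).
\end{equation*}
The area of a set $K\subset\C$ is denoted by $|K|$. If $K$ is a convex body with centroid $\zeta$, then $\zeta-\frac12(K-\zeta)\subset K$ by a classical theorem of Minkowski. Hence every affine function $\lambda$ that is nonnegative on $K$ satisfies
\begin{equation}\label{eq:centroid}
 \max_K\lambda\le3\lambda(\zeta).
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Gaussian gridding in narrow strips}\label{sect:grid}

This section combines Gaussian gridding \cite{DuRo93}, its use off the real axis \cite{An13}, the factorization of the Gaussian from \cite{GrLe04}, and fast multipoint evaluation on small batches as in \cite{Re99,Mo21}. Let $q\ge2$ and $H\ge32q$ be powers of two, and set
\begin{align*}
 \cX_H&:=\Big\{x\in\C:|x|\le1,\ |\im x|\le\frac q{2H}\Big\},& I_H&:=\{-H,\dots,H-1\},\\
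 \cY_H&:=\Big\{y\in\C:|\re y|\le\frac H2,\ |\im y|\le q\Big\},& \gamma(y)&:=(4\pi q)^{-1/2}\e^{-y^2/(4q)}.
\end{align*}

\begin{lemma}\label{lem:gauss}
Let $y\in\cY_H$. Then $\sum_{\nu\in\Z}|\gamma(\nu-y)|\le2\e^{q/4}$, and the following hold.
\begin{itemize}
\item[(i)] If $x\in\cX_H$ and $J\subset\Z$ contains all $\nu$ with $|\nu-\re y|<8q$, then
\begin{equation*}
 \Big|\e^{\ii xy}-\e^{qx^2}\sum_{\nu\in J}\gamma(\nu-y)\e^{\ii\nu x}\Big|\le\e^{-13q}.
\end{equation*}
\item[(ii)] If $\nu\in I_H$ and $t_r:=\pi r/H$, then
\begin{equation*}
 \Big|\gamma(\nu-y)-\frac1{2H}\sum_{r\in I_H}\e^{-qt_r^2}\e^{\ii(y-\nu)t_r}\Big|\le\e^{-5q}.
\end{equation*}
\end{itemize}
\end{lemma}

\begin{proof}
We have $|\gamma(\nu-y)|\le\e^{q/4}\gamma(\nu-\re y)$. The sum of $\gamma(\nu-\re y)$ over $\nu$ is at most the integral of $\gamma$ plus its maximum, which gives the first claim. Poisson summation yields
\begin{equation}\label{eq:poisson}
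 \sum_{m\in\Z}\e^{-q(x+2\pi m)^2+\ii y(x+2\pi m)}=\sum_{\nu\in\Z}\gamma(\nu-y)\e^{\ii\nu x},\qquad x\in\C.
\end{equation}
Let $x\in\cX_H$. A term on the right with $t:=|\nu-\re y|\ge8q$ has modulus at most $\e^{q/4-2t}\e^{q/4+t/64}$, so these terms sum to at most $3\e^{-15q}$. A term on the left has modulus at most $\e^{-q(s^2-|s|-1)}$, where $s:=\re x+2\pi m$. For $m\ne0$ we have $|s|\ge2\pi-1$, so these terms sum to at most $3\e^{-21q}$. Since $|\e^{qx^2}|\le\e^q$, we obtain (i).

For real $x\in[-\pi,\pi]$, the terms with $m\ne0$ are bounded by $\e^{-q(s^2-|s|)}$ with $|s|\ge\pi$, and sum to at most $3\e^{-6q}$. The $\nu$-th discrete Fourier coefficient of \eqref{eq:poisson} on the points $t_r$ is $\sum_m\gamma(\nu+2Hm-y)$. By the tail estimate for $x=0$, it differs from $\gamma(\nu-y)$ by at most $3\e^{-15q}$. This proves (ii).
\end{proof}

\begin{theorem}\label{thm:strip}
Let $x_1,\dots,x_m\in\cX_H$, $y_1,\dots,y_{m'}\in\cY_H$, and $\zb A:=(\e^{\ii x_jy_k})_{j,k}$. There is a matrix $\zb{\tilde A}$ with $\|\zb A-\zb{\tilde A}\|_{1\to\infty}\le\e^{-10q}$ such that $\zb{\tilde A}$ and $\zb{\tilde A}^\top$ can be applied to a vector $\zb c$ in
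\begin{equation*}
 \cO\big(H\log H+(H+m+m')\log^2q\big)
\end{equation*}
operations. If $\delta\le\e^{-Cq}$ with a sufficiently large constant $C$, the rounding error is at most $(H+m+m')^{\cO(1)}\e^{\cO(q)}\delta\|\zb c\|_1$.
\end{theorem}

\begin{proof}
For $\re y\in[pq,(p+1)q)$, $p\in\Z$, let $J(y):=\{pq-8q,\dots,pq+9q-1\}$. Let $\zb G$ have the entry $\gamma(\nu-y_k)$ in row $\nu\in I_H$ and column $k$ if $\nu\in J(y_k)$, and zero otherwise. Set $x'_\nu:=\pi\nu/(4H)\in\cX_{4H}$ and $y'_j:=4Hx_j/\pi\in\cY_{4H}$. Define $\zb G'$ in the same way from the $y'_j$, with rows in $I_{4H}$. We apply Lemma~\ref{lem:gauss}(i) first to $\e^{\ii x_jy_k}$ and then to $\e^{\ii\nu x_j}=\e^{\ii x'_\nu y'_j}$. This shows that
\begin{equation*}
 \zb{\tilde A}:=\diag\big(\e^{qx_j^2}\big)\,(\zb G')^\top\big(\e^{2\pi\ii r\nu/(8H)}\big)_{r\in I_{4H},\,\nu\in I_H}\,\diag\big(\e^{q(x'_\nu)^2}\big)\,\zb G
\end{equation*}
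has entrywise error at most $\e^{-13q}(1+2\e^{5q/4})\le\e^{-10q}$.

The middle factor is applied by one FFT. To apply $\zb G$, split the $y_k$ into $\cO((H+m')/q)$ batches, each with at most $32q$ elements and a common $p$. Writing $y_k=pq+\eta_k$ and $\nu=pq+\mu$, we have
\begin{equation*}
 \gamma(\nu-y_k)=\gamma(\mu)\,z_k^{\mu}\,\e^{-\eta_k^2/(4q)},\qquad z_k:=\e^{\eta_k/(2q)},\quad 1\le|z_k|\le2,\quad -8q\le\mu<9q.
\end{equation*}
Up to diagonal factors of size $\e^{\cO(q)}$, each batch is thus a submatrix of a Vandermonde matrix of order $32q$. Lemma~\ref{lem:vandermonde} applies it, or its transpose, in $\cO(q\log^2q)$ operations with error $\e^{\cO(q)}\delta$ relative to the input. The same holds for $\zb G'$. The bound on the rounding error follows, because each of the five factors has norm at most $(H+m+m')^{\cO(1)}\e^{\cO(q)}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
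\section{Decomposition of the exponential kernel}\label{sect:dec}

Let the nodes and exponents satisfy
\begin{equation}\label{eq:box}
 |\re w_j|\le a_1,\quad|\im w_j|\le a_2,\qquad|\re\xi_k|\le b_1,\quad|\im\xi_k|\le b_2 .
\end{equation}
In this section we assume $a_1b_1\ge1$ and $a_2b_2\ge1$, and we set
\begin{equation*}
 \beta:=a_1b_2+a_2b_1,\quad X:=[-2a_1,2a_1]+\ii[-2a_2,2a_2],\quad\Omega:=[-2b_1,2b_1]+\ii[-2b_2,2b_2].
\end{equation*}
Given $\alpha_1,\dots,\alpha_N\in\R$, define for $w\in X$ and $\xi\in\Omega$
\begin{equation}\label{eq:phi}
\begin{gathered}
 \phi(w):=\max_k\big(\ip{\xi_k}{w}-\alpha_k\big),\qquad
 \psi(\xi):=\max_{w\in X}\big(\ip{\xi}{w}-\phi(w)\big),\\
 g(w,\xi):=\phi(w)+\psi(\xi)-\ip{\xi}{w}.
\end{gathered}
\end{equation}
The \emph{gap} $g$ is nonnegative and convex in each variable, and $\psi(\xi_k)\le\alpha_k$. Each function $g(\cdot,\xi)$ has a zero by definition. Each function $g(w,\cdot)$ vanishes at an exponent $\xi_k$ that attains $\phi(w)$. Hence $\phi(w)=\max_{\xi\in\Omega}(\ip{\xi}{w}-\psi(\xi))$, and the lemmas below remain true when nodes and exponents are exchanged. Expanding the definition gives
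\begin{equation}\label{eq:four}
 g(w,\xi')+g(w',\xi)=g(w,\xi)+g(w',\xi')+\ip{\xi-\xi'}{w-w'}.
\end{equation}

The exponents that matter at $w$ lie in the convex set $F(w):=\{\xi\in\Omega:g(w,\xi)\le1\}$. Its widths define a local norm
\begin{equation*}
 \|d\|_w:=\max_{\xi,\xi'\in F(w)}\ip{\xi-\xi'}{d},\qquad d\in\C.
\end{equation*}
In the same way, $E(\xi):=\{w\in X:g(w,\xi)\le1\}$ defines a norm $\|\cdot\|_\xi$. Moving $\xi$ by $\eta$ changes $g$ by at most $4a_1|\re\eta|+4a_2|\im\eta|$. So $F(w)$ contains an axis-parallel rectangle with sides $1/(8a_1)$ and $1/(8a_2)$, and
\begin{equation}\label{eq:normbounds}
 \frac{|\re d|}{8a_1}+\frac{|\im d|}{8a_2}\le\|d\|_w\le4b_1|\re d|+4b_2|\im d|.
\end{equation}

\begin{lemma}\label{lem:stable}
Let $g_+:=\max(1,g)$, and let $w,w'\in X$ with $\|w'-w\|_w\le\frac12$. Then $g_+(w,\cdot)$ and $g_+(w',\cdot)$ agree up to a factor $2$, and so do $\|\cdot\|_w$ and $\|\cdot\|_{w'}$.
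\end{lemma}

\begin{proof}
Let $g(w,\xi_0)=0$. Convexity gives
\begin{equation}\label{eq:dilate}
 \{\xi\in\Omega:g(w,\xi)\le t\}\subset\xi_0+t\,(F(w)-\xi_0),\qquad t\ge1.
\end{equation}
Thus $|\ip{\xi-\xi_0}{w-w'}|\le\frac12g_+(w,\xi)$, and \eqref{eq:four} yields
\begin{equation*}
 |g(w',\xi)-g(w',\xi_0)-g(w,\xi)|\le\tfrac12g_+(w,\xi).
\end{equation*}
Inserting a zero of $g(w',\cdot)$ shows $0\le g(w',\xi_0)\le\frac12$, and the first claim follows. In particular, $g(w,\cdot)\le2$ on $F(w')$ and $g(w',\cdot)\le2$ on $F(w)$. Now \eqref{eq:dilate}, applied at $w$ and at $w'$, gives the second claim.
\end{proof}

\begin{definition}\label{def:cell}
Let $\ell\ge\omega$ be integer powers of two, and let $\sigma\in\frac\omega\ell\Z\cap[-1,1]$. A \emph{frame} is a pair
\begin{equation*}
 (u,v)=\big(\ell(1+\ii\sigma),\,\ii\omega\big)\quad\text{(horizontal)}\qquad\text{or}\qquad(u,v)=\big(\ell(\ii+\sigma),\,\omega\big)\quad\text{(vertical)}.
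\end{equation*}
A \emph{cell} $T$ is a parallelogram $[m,m+1]u+[m',m'+1]v$, $m,m'\in\Z$, together with its frame. We write $u_T,v_T,\ell_T,\omega_T$ for its parameters, so that $|T|=\ell_T\omega_T$.
\end{definition}

\begin{lemma}\label{lem:frame}
For each $w\in X$, a bounded number of linear optimizations over $F(w)$ produce a frame with
\begin{equation}\label{eq:frame}
 \tfrac1{192}\max(|s|,|t|)\le\|su+tv\|_w\le\tfrac18\max(|s|,|t|),\qquad s,t\in\R.
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $w$ and assume $\|\ii\|\ge\|1\|$; the other case gives a vertical frame in the same way. Find $\zeta\in F(w)-F(w)$ with $\ip{\zeta}{\ii}=\|\ii\|$. Set $\sigma_0:=-\ip{\zeta}{1}/\|\ii\|\in[-1,1]$ and $u_0:=1+\ii\sigma_0$. Since $\ip{\zeta}{u_0}=0$, we have $\|su_0+t\ii\|\ge|t|\|\ii\|$. With the triangle inequality this gives
\begin{equation*}
 \tfrac13\big(|s|\|u_0\|+|t|\|\ii\|\big)\le\|su_0+t\ii\|\le|s|\|u_0\|+|t|\|\ii\|.
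\end{equation*}
Choose powers of two with $\ell\|u_0\|\in(\frac1{32},\frac1{16}]$ and $\omega\|\ii\|\in(\frac1{64},\frac1{32}]$. Then $\ell\ge\omega$, because $\|u_0\|\le2\|\ii\|$. Let $\sigma$ be the multiple of $\omega/\ell$ nearest to $\sigma_0$. Then $su+tv=s\ell u_0+(t+\theta s)\ii\omega$ with $|\theta|\le\frac12$, and \eqref{eq:frame} follows.
\end{proof}

We assign each node $w_j$ to a cell that contains it and has the frame found at $w_j$. Let $\cT$ be the set of cells that occur. We write $j\in T$ if $w_j$ is assigned to $T$, and fix one such node as the representative $w_T$. The exponents are treated in the same way, which gives cells $U\in\cU$ with representatives $\xi_U$.

By \eqref{eq:box}, \eqref{eq:normbounds}, and \eqref{eq:frame}, we have $T\subset X$ and $U\subset\Omega$, and Lemma~\ref{lem:stable} compares every point of a cell with its representative. The map $\xi\mapsto(\ip{\xi}{u_T},\ip{\xi}{v_T})$ has determinant $\pm|T|$. By \eqref{eq:frame}, it takes $F(w_T)$ to a convex set whose widths all lie between two positive constants. Therefore
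\begin{equation}\label{eq:area}
 |F(w_T)|=\Theta(1/|T|).
\end{equation}
We say that $T$ and $U$ \emph{interact}, and write $T\sim U$, if $g(w_T,\xi_U)\le4$. Applying Lemma~\ref{lem:stable} in both variables shows
\begin{equation}\label{eq:dichotomy}
 g\le16\ \text{ on }T\times U\ \text{ if }T\sim U,\qquad g>1\ \text{ on }T\times U\ \text{ otherwise}.
\end{equation}

Call $T,T'\in\cT$ \emph{close} if $\|w'-w_T\|_{w_T}\le102$ for all $w'\in T'$ and $\|w-w_{T'}\|_{w_{T'}}\le102$ for all $w\in T$.

\begin{lemma}\label{lem:close}
Each cell of $\cT$ is close to $\cO(1)$ cells of $\cT$. Each point lies in $\cO(1)$ cells of $\cT$.
\end{lemma}

\begin{proof}
If $T$ and $T'$ are close, then \eqref{eq:frame} gives $T'\subset w_T+C(T-T)$ with a constant $C$, and vice versa. The two cells thus have comparable diameters and areas, which leaves $\cO(1)$ choices for $\ell_{T'}$ and $\omega_{T'}$. Moreover, $|\det(u_T,u_{T'})|=\cO(|T|)$, so the lines spanned by $u_T$ and $u_{T'}$ form an angle $\cO(\omega_T/\ell_T)$. This leaves $\cO(1)$ choices for the frame of $T'$. The cells with one such frame have disjoint interiors and area $\Theta(|T|)$, so only $\cO(1)$ of them fit into $w_T+C(T-T)$.

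If two cells intersect, the norms at their representatives agree up to a factor $4$ by Lemma~\ref{lem:stable}. Hence the cells are close.
\end{proof}

The first estimate in the next lemma corresponds to the volume-sensitive bound of \cite{AAFM22}. We obtain both estimates from Minty's parametrization of a monotone relation \cite{Mi62}.

\begin{lemma}\label{lem:packing}
We have $\sum_{T\in\cT}1/|T|=\cO(b_1b_2)$ and $\sum_{T\in\cT}\ell_T/\omega_T=\cO(\beta)$.
\end{lemma}

\begin{proof}
Let $\zeta_T$ be the centroid of $F(w_T)$, and let $F_T:=\frac12(\zeta_T+F(w_T))$. Fix $s,t\ge0$ and set $\Lambda\xi:=s\re\xi-\ii t\im\xi$, so that $\ip{\xi}{\Lambda\xi}\ge0$. We claim that $T$ and $T'$ are close whenever $T+\Lambda F_T$ and $T'+\Lambda F_{T'}$ intersect.

Let $w+\Lambda\xi=w'+\Lambda\xi'$ with $w\in T$, $\xi\in F_T$, $w'\in T'$, $\xi'\in F_{T'}$. Then $\ip{\xi-\xi'}{w-w'}\le0$, while $g(w,\xi)\le2$ and $g(w',\xi')\le2$. So \eqref{eq:four} gives $g(w',\xi)\le4$, and Lemma~\ref{lem:stable} gives $g(w'',\xi)\le16$ for every $w''\in T'$. The function
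\begin{equation*}
 \lambda:=g(w'',\cdot)-g(w_T,\cdot)+1
\end{equation*}
is affine with linear part $\ip{\cdot}{w_T-w''}$, and it is nonnegative on $F(w_T)$. Since $\xi\in F_T$, we have $\lambda(\zeta_T)\le2\lambda(\xi)\le34$. By \eqref{eq:centroid}, $0\le\lambda\le102$ on $F(w_T)$, so $\|w''-w_T\|_{w_T}\le102$. The claim follows by symmetry.

By Lemma~\ref{lem:close}, the sets $T+\Lambda F_T\subset X+\Lambda\Omega$ have bounded overlap. Hence, uniformly in $s$ and $t$,
\begin{equation*}
 \sum_{T\in\cT}|T+\Lambda F_T|=\cO\big((a_1+sb_1)(a_2+tb_2)\big).
\end{equation*}
Letting $s=t\to\infty$ gives $\sum_T|F_T|=\cO(b_1b_2)$, which is the first estimate by \eqref{eq:area}. For $t=0$, the set $\Lambda F_T$ is a horizontal segment of length $s\|1\|_{w_T}/2$. A vertical cell has height $\ell_T$ and satisfies $\|1\|_{w_T}\ge1/(192\omega_T)$, so $|T+\Lambda F_T|\ge s\ell_T/(384\omega_T)$. Letting $s\to\infty$ bounds the sum of $\ell_T/\omega_T$ over the vertical cells by $\cO(a_2b_1)$. The choice $s=0$, $t\to\infty$ gives $\cO(a_1b_2)$ for the horizontal cells.
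\end{proof}

A cell may interact with many others, but then most of these are small.

\begin{lemma}\label{lem:degree}
For every $T\in\cT$ we have $\sum_{U\sim T}\sqrt{|T||U|}=\cO(1)$.
\end{lemma}

\begin{proof}
All cells $U\sim T$ lie in the convex body $K:=\{\xi\in\Omega:g(w_T,\xi)\le8\}$. By \eqref{eq:dilate} and \eqref{eq:area}, $|K|=\cO(1/|T|)$. Let $\xi\in U\sim T$, and let $\eta$ belong to the Macbeath region $M_K(\xi):=\{\eta:\xi\pm\eta\in K\}$. For $w\in E(\xi)$, the identity \eqref{eq:four} gives
\begin{equation*}
 0\le g(w_T,\xi\pm\eta)+g(w,\xi)\pm\ip{\eta}{w_T-w}\le9\pm\ip{\eta}{w_T-w}.
\end{equation*}
Thus $\|\eta\|_\xi\le18$ and $\|\eta\|_{\xi_U}\le36$. By \eqref{eq:frame}, $|M_K(\xi)|=\cO(|U|)$. The bounded overlap of the cells and Lemma~\ref{lem:macbeath} now yield
\begin{equation*}
 \sum_{U\sim T}|U|^{1/2}=\sum_{U\sim T}\int_U|U|^{-1/2}\,\dd\xi
 =\cO\Big(\int_K|M_K(\xi)|^{-1/2}\,\dd\xi\Big)=\cO\big(|T|^{-1/2}\big).\qedhere
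\end{equation*}
\end{proof}

\begin{theorem}\label{thm:size}
Assume \eqref{eq:box} with $a_1b_1,a_2b_2\ge1$. Then, for all $\alpha_1,\dots,\alpha_N\in\R$,
\begin{equation*}
 \sum_{T\in\cT}\frac{\ell_T}{\omega_T}+\sum_{U\in\cU}\frac{\ell_U}{\omega_U}+\sum_{T\sim U}(1+\ell_T\ell_U)=\cO(\beta).
\end{equation*}
The values $\phi(w_j)$ and $\psi(\xi_k)$, the cells, and the interacting pairs can be computed in $\cO(N\log N+\beta\log^2\beta)$ operations. If all data are rationals with $\cO(L)$ bits, then this computation is exact with $\cO(L)$ bits.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:packing} bounds the first two sums. For nonnegative weights $p_T$ and $p_U$, the Cauchy--Schwarz inequality and both versions of Lemma~\ref{lem:degree} give
\begin{equation*}
 \sum_{T\sim U}\sqrt{|T||U|}\,\sqrt{p_Tp_U}=\cO\Big(\Big(\sum_Tp_T\Big)^{1/2}\Big(\sum_Up_U\Big)^{1/2}\Big).
\end{equation*}
With $p_T=\ell_T/\omega_T$ and $p_U=\ell_U/\omega_U$, this reads $\sum_{T\sim U}\ell_T\ell_U=\cO(\beta)$. With $p_T=1/|T|$ and $p_U=1/|U|$, it bounds the number of interacting pairs by $\cO(\sqrt{a_1a_2b_1b_2})=\cO(\beta)$.

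For the construction we use Lemma~\ref{lem:polytope}. The epigraph of $\phi$ over $X$, cut off above $\max\phi+1$, is a polytope with at most $N+5$ facets. The function $\psi$ is the maximum of $\ip{\cdot}{w}-t$ over its $\cO(N)$ vertices $(w,t)$. So the epigraph of $\psi$ over $\Omega$, cut off in the same way, has $\cO(N)$ facets. A value of $\phi$ or $\psi$ is a linear optimum over one of these polytopes. The set $F(w)$ is the projection of the section of the second polytope by the plane $t=1+\ip{\xi}{w}-\phi(w)$, and $E(\xi)$ arises from the first polytope in the same way. Each frame therefore costs $\cO(\log N)$ operations. Equal cells are identified by sorting.

There are $\cO(\beta)$ cells. Arrange $\cU$ in a balanced binary tree, and store for each subtree the convex hull of its points $(\xi_U,\psi(\xi_U))$. This takes $\cO(\beta\log^2\beta)$ operations. One linear optimization decides whether a subtree contains some $U\sim T$. Descending only into such subtrees costs $\cO(\log^2\beta)$ per cell $T$ and per reported pair.

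Apart from roundings to integers and to powers of two, every number that occurs is a rational function of bounded degree in a bounded number of the data. This gives the last claim.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Evaluation of exponential sums in the complex plane}\label{sect:main}

We keep the notation of Section~\ref{sect:dec}. Let $L\ge1$, and let $q\ge2^{21}L$ be a power of two. The scaled kernel
\begin{equation*}
 \kappa(w,\xi):=\e^{L(\xi w-\phi(w)-\psi(\xi))}
\end{equation*}
satisfies $|\kappa|=\e^{-Lg}\le1$ and
\begin{equation}\label{eq:cross}
 \kappa(w,\xi)\,\kappa(w',\xi')=\kappa(w,\xi')\,\kappa(w',\xi)\,\e^{L(\xi-\xi')(w-w')}.
\end{equation}
For a cell $T$ of either family and for an interacting pair $T\sim U$, set
\begin{equation*}
 \rho_T:=128u_T,\qquad H_T:=32q\,\ell_T/\omega_T,\qquad H_{TU}:=32q\max(1,\ell_T\ell_U).
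\end{equation*}
The numbers $H_T$ and $H_{TU}$ are powers of two. Division by $\rho_T$ turns a cell into part of a narrow strip.

\begin{lemma}\label{lem:rotate}
Let $T$ be a cell, $d\in T-T$, and $\zeta\in\C$ with $|\ip{\zeta}{u_T}|,|\ip{\zeta}{v_T}|\le2^{14}$. Then $\e^{L\zeta d}=\e^{\ii xy}$, where
\begin{equation*}
 x:=d/\rho_T\in\cX_{2H_T}\subset\cX_{H_T},\qquad y:=-\ii L\zeta\rho_T\in\cY_{H_T}.
\end{equation*}
\end{lemma}

\begin{proof}
We have $x=(s+tv_T/u_T)/128$ with $s,t\in[-1,1]$ and $|v_T/u_T|\le\omega_T/\ell_T$. Hence $|x|\le1$ and $|\im x|\le q/(4H_T)$. Next, $|\im y|=128L|\ip{\zeta}{u_T}|\le q$. The form of a frame gives $|\zeta|\le3\cdot2^{14}/\omega_T$, so $|y|\le5q\ell_T/\omega_T\le H_T/2$.
\end{proof}

Cells that interact with no other cell are ignored from now on. For each $T\in\cT$, let $\xi^T$ be the representative of one cell interacting with $T$. For each $U\in\cU$, choose $w^U$ in the same way. Given $\zb c\in\C^N$ and $T\sim U$, define
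\begin{equation*}
\begin{gathered}
 f_U(w):=\sum_{k\in U}c_k\kappa(w^U,\xi_k)\,\e^{L(\xi_k-\xi_U)(w-w^U)},\\
 h_{TU}(x):=\sum_{k\in U}c_k\kappa(w_T,\xi_k)\,\e^{\ii y_T(\xi_k)x},\qquad y_T(\xi):=-\ii L(\xi-\xi^T)\rho_T .
\end{gathered}
\end{equation*}
Let $\nu_{TU}$ be an integer nearest to $\re y_T(\xi_U)$, and let $J_{TU}:=(\nu_{TU}+I_{H_{TU}})\cap I_{H_T}$. The function $f_U$ does not depend on $T$, so one transform serves all cells that interact with $U$. From its samples we compute equivalent sources on the frequency grid of $T$, in the spirit of \cite{YiBiZo04,Yi09}.

\begin{lemma}\label{lem:block}
Let $T\sim U$, $j\in T$, $x_j:=(w_j-w_T)/\rho_T$, and $t\in[-\pi,\pi]$. Then
\begin{align}
 \sum_{k\in U}c_k\kappa(w_j,\xi_k)&=\frac{\kappa(w_j,\xi^T)}{\kappa(w_T,\xi^T)}\,h_{TU}(x_j),\label{eq:out}\\
 h_{TU}(t)&=\frac{\kappa(w_T,\xi_U)}{\kappa(w^U,\xi_U)}\,\e^{\ii y_T(\xi_U)t}\,f_U(w_T+\rho_Tt).\label{eq:in}
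\end{align}
The factors in front of $h_{TU}(x_j)$ and $f_U$ have modulus at most $\e^{4L}$ and $\e^{4q}$, respectively. For $\xi\in U$ we have $y_T(\xi)\in\cY_{H_T}$ and $y_T(\xi)-\nu_{TU}\in\cY_{H_{TU}}$. Finally, Lemma~\ref{lem:rotate} applies to the cell $U$ with $\zeta=w_T+\rho_Tt-w^U$.
\end{lemma}

\begin{proof}
Both identities follow term by term from \eqref{eq:cross}. Let $\xi\in U$, $d\in T-T$, and $d'\in U-U$. By \eqref{eq:four} and \eqref{eq:dichotomy},
\begin{equation*}
 |\ip{\xi-\xi^T}{d}|\le32,\qquad|\ip{d'}{w_T-w^U}|\le32,\qquad|\ip{d'}{d}|\le32.
\end{equation*}
The first bound and Lemma~\ref{lem:rotate} give $y_T(\xi)\in\cY_{H_T}$. The other two give
\begin{equation*}
 |\ip{d'}{w_T+\rho_Tt-w^U}|\le32(1+128\pi)\le2^{14}.
\end{equation*}
Since $|\xi-\xi_U|\le3\ell_U$ and $|\rho_T|\le256\ell_T$, we have $|\re y_T(\xi)-\nu_{TU}|\le1+768L\ell_T\ell_U\le H_{TU}/2$. The bounds on the factors follow from $g(w_T,\xi^T)\le4$, $g(w^U,\xi_U)\le4$, and $|\im y_T(\xi_U)|\le q$.
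\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge N\ge2$, $\varepsilon\in(0,\frac13)$, and $\zb{\hat f}\in\C^N$. Let $w_j,\xi_k\in\C$, $j,k=1,\dots,N$, satisfy \eqref{eq:box} with given positive numbers such that
\begin{equation}\label{eq:hyp}
 a_1b_2+a_2b_1\le n,\qquad\min(a_1b_1,\,a_2b_2)\ge\log\frac n\varepsilon .
\end{equation}
Then Algorithm~\ref{alg:main} takes $\cO(n\log n+n\log^2\log\frac1\varepsilon)$ operations with mantissas of $\cO(\log\frac n\varepsilon)$ bits. Its output, including all rounding errors, satisfies
\begin{equation}\label{eq:error}
 |f(w_j)-\tilde f_j|\le\varepsilon\max_k\big|\hat f_k\e^{\xi_kw_j}\big|,\qquad j=1,\dots,N.
\end{equation}
\end{theorem}

\begin{proof}
Let $L:=\lceil\log(8n/\varepsilon)\rceil$. Let $q$ be the smallest power of two with $q\ge C_0L$, where $C_0\ge2^{21}$ is a sufficiently large constant. Denote the maximum in \eqref{eq:error} by $m_j$.

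\emph{Normalization.} We may assume $\max_k|\hat f_k|=1$. Divide the exponents and $b_1,b_2$ by $L$, so that the terms become $\hat f_k\e^{L\xi_kw}$. Enlarge $a_1,a_2,b_1,b_2$ by bounded factors to powers of two with $a_1b_1,a_2b_2\ge1$. Then $2\le\beta=\cO(n/L)$. The substitution $(w,\xi)\mapsto(w/a_1,a_1\xi)$ makes $a_1=1$, after which all four numbers lie in $[\beta^{-1},\beta^2]$ and $|\ip{\xi_k}{w_j}|\le2\beta^2$.

Discard all terms with $|\hat f_k|<\e^{-L(4\beta^2+1)}$. Each of them is at most $\e^{-L}m_j$ at $w_j$. Round the coordinates of the nodes and of the remaining exponents towards zero to multiples of $2^{-q}$. Choose multiples $\alpha_k$ of $2^{-q}$ with $0\le-L^{-1}\log|\hat f_k|-\alpha_k\le2^{1-q}$. The rounding changes each term by a relative amount of at most $\e^{-L}$. In total, $f(w_j)$ changes by at most $N\e^{-L}m_j$. The data in \eqref{eq:phi} now have $\cO(L)$ bits, and $\e^{L\phi(w_j)}\le2m_j$. It remains to compute
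\begin{equation*}
 \e^{L\phi(w_j)}s_j,\qquad s_j:=\sum_kc_k\kappa(w_j,\xi_k),\qquad c_k:=\hat f_k\e^{L\psi(\xi_k)}.
\end{equation*}
Since $\psi(\xi_k)\le\alpha_k$, we have $\|\zb c\|_1\le N$. Let $\zb c^U:=(c_k)_{k\in U}$.

\emph{Approximation error.} Fix $j\in T$. By \eqref{eq:dichotomy}, the cells that do not interact with $T$ contribute at most $\e^{-L}\|\zb c\|_1$ to $s_j$.

By Lemmas~\ref{lem:rotate} and~\ref{lem:block}, the values of $f_U$ needed in the first loop form a product with a matrix $\zb A^\top$ as in Theorem~\ref{thm:strip}, with $H=H_U$. Their error is at most $\e^{-10q}\|\zb c^U\|_1$. So \eqref{eq:in} gives $h_{TU}(t_r)$ with error at most $\e^{-6q}\|\zb c^U\|_1$. Lemma~\ref{lem:gauss}(ii), applied with $H=H_{TU}$ to $y_T(\xi_k)-\nu_{TU}$ and $\nu-\nu_{TU}$, shows that the second loop produces
\begin{equation*}
 \Big|p^{TU}_\nu-\sum_{k\in U}c_k\kappa(w_T,\xi_k)\,\gamma\big(\nu-y_T(\xi_k)\big)\Big|\le2\e^{-5q}\|\zb c^U\|_1,\qquad\nu\in J_{TU}.
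\end{equation*}
For $k\in U$, the set $J_{TU}$ contains all integers within distance $8q$ of $\re y_T(\xi_k)$. Also, $|\e^{qx_j^2}\e^{\ii\nu x_j}|\le\e^{2q}$ for $\nu\in I_{H_T}$. Lemma~\ref{lem:gauss}(i) with $H=H_T$ and summation over $U$ therefore give
\begin{equation*}
 \Big|\sum_{U\sim T}h_{TU}(x_j)-\e^{qx_j^2}\sum_{\nu\in I_{H_T}}p^T_\nu\e^{\ii\nu x_j}\Big|\le\big(\e^{-13q}+4H_T\e^{-3q}\big)\|\zb c\|_1 .
\end{equation*}
Since $x_j\in\cX_{2H_T}$ and $I_{H_T}\subset\cY_{2H_T}$, Theorem~\ref{thm:strip} applies in the third loop. It adds at most $\e^{-9q}\|\zb p^T\|_1$ to this error, and $\|\zb p^T\|_1\le(2\e^{q/4}+4H_T\e^{-5q})\|\zb c\|_1$. By \eqref{eq:out}, the interacting cells thus contribute an error of at most $5H_T\e^{4L-3q}\|\zb c\|_1$ to $s_j$. As $H_T=\cO(q\beta)=\cO(q\e^L)$, this is at most $\e^{-L}\|\zb c\|_1$ for large $C_0$.

\emph{Cost.} By Theorem~\ref{thm:size} and $L\ge\log n$, the decomposition takes $\cO(n\log n)$ operations, and
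\begin{equation*}
 \sum_TH_T+\sum_UH_U+\sum_{T\sim U}H_{TU}=\cO(q\beta)=\cO(n).
\end{equation*}
Every node and every exponent is assigned to one cell, and there are $2\sum_{T\sim U}H_{TU}$ sample points. So the three loops take $\cO(n\log n+n\log^2q)$ operations. This is the stated bound, because $\log^2q=\cO(\log n+\log^2\log\frac1\varepsilon)$.

\emph{Rounding errors.} The decomposition is computed exactly. The rest of the algorithm is a composition of a bounded number of linear stages. Each stage consists of diagonal scalings, of sums, of FFTs, or of transforms from Theorem~\ref{thm:strip}. All dimensions and all arguments of exponentials are bounded by $n^{\cO(1)}=\e^{\cO(q)}$. Hence each stage between $\zb c$ and $(s_j)$ has norm $\e^{\cO(q)}$ and is applied with error $\e^{\cO(q)}\delta$ relative to its input. The initial and final scalings have relative error $\e^{\cO(q)}\delta$ in each entry. With $\delta=\e^{-Cq}$ and a large constant $C$, that is, with $\cO(L)$ bits, rounding contributes at most $N\e^{-L}$ to $s_j$.

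Altogether, the error at $w_j$ is at most $(1+2\cdot3)N\e^{-L}m_j\le\varepsilon m_j$.
\end{proof}

\begin{algorithm}[ht]
\caption{Exponential sums with complex nodes and exponents}\label{alg:main}
\begin{algorithmic}
\Require $\varepsilon$, $n$, $\zb{\hat f}$, nodes $w_j$, and exponents $\xi_k$ with \eqref{eq:box} and \eqref{eq:hyp}
\Ensure $\zb{\tilde f}\in\C^N$ with \eqref{eq:error}
\State Normalize the data as in the proof of Theorem~\ref{thm:main}
\State Compute $\phi(w_j)$, $\psi(\xi_k)$, $\cT$, $\cU$, and all pairs $T\sim U$ \Comment{Theorem~\ref{thm:size}}
\State $c_k=\hat f_k\e^{L\psi(\xi_k)}$, \ $\zb p^T=\zb0$ for $T\in\cT$, \ $\zb{\tilde f}=\zb0$
\For{$U\in\cU$} \Comment{Theorem~\ref{thm:strip}, $H=H_U$}
 \State Evaluate $f_U(w_T+\rho_T\pi r/H_{TU})$ for all $T\sim U$ and $r\in I_{H_{TU}}$
\EndFor
\For{$T\sim U$} \Comment{one FFT of length $2H_{TU}$}
 \State Obtain $h_{TU}(t_r)$, $t_r=\pi r/H_{TU}$, from \eqref{eq:in}
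 \State $p_\nu^{TU}=\frac1{2H_{TU}}\sum_{r\in I_{H_{TU}}}\e^{-qt_r^2}h_{TU}(t_r)\e^{-\ii\nu t_r}$ and $p^T_\nu=p^T_\nu+p^{TU}_\nu$ for $\nu\in J_{TU}$
\EndFor
\For{$T\in\cT$} \Comment{Theorem~\ref{thm:strip}, $H=2H_T$}
 \State $\tilde f_j=\e^{L\phi(w_j)}\frac{\kappa(w_j,\xi^T)}{\kappa(w_T,\xi^T)}\,\e^{qx_j^2}\sum_{\nu\in I_{H_T}}p^T_\nu\e^{\ii\nu x_j}$ for $j\in T$, where $x_j=(w_j-w_T)/\rho_T$
\EndFor
\end{algorithmic}
\end{algorithm}

The first condition in \eqref{eq:hyp} bounds the phases $\im(\xi_kw_j)$. The second can always be met by enlarging the rectangles, at the price of a larger $n$. In the following special cases, $z^\xi:=\e^{\xi\log z}$ for a branch with $|\im\log z|\le2\pi$.

\begin{corollary}\label{cor:cases}
Let $N\ge2$ and $\e^{-N}\le\varepsilon<\frac13$. Each of the following tasks takes $\cO(N\log N+N\log^2\log\frac1\varepsilon)$ operations with mantissas of $\cO(\log\frac N\varepsilon)$ bits.
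\begin{itemize}
\item[(i)] Evaluate \eqref{eq:f} with complex $|\xi_k|\le N$ at $N$ complex nodes $|w_j|\le1$, with the error bound \eqref{eq:error}.
\item[(ii)] Evaluate $\sum_k\hat f_kz^{\xi_k}$ with $\xi_k\in[-N,N]$ at $N$ nodes satisfying $\big|\log|z_j|\big|\le2N/\log\frac N\varepsilon$, with error at most $\varepsilon\max_k|\hat f_kz_j^{\xi_k}|$ at $z_j$.
\item[(iii)] If $\varepsilon\ge\e^{-\sqrt N}$, evaluate $\sum_k\hat f_kz^{\xi_k}$ with $\xi_k\in[1,N]$ at $N$ nodes $|z_j|\le1$, with error at most $\varepsilon\|\zb{\hat f}\|_1$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), take $a_1=a_2=2$, $b_1=b_2=2N$, and $n=8N$. For (ii), let $w_j:=\log z_j$ and $\tau:=\log\frac N\varepsilon\in(1,2N]$. Take $a_1=12N/\tau$, $a_2=2\pi$, $b_1=N$, $b_2=\tau$, and $n=19N$. Then $\log\frac n\varepsilon\le\tau+3$, and \eqref{eq:hyp} holds. For (iii), return zero if $|z_j|<\varepsilon$, as in \cite{KuMe17}. The other nodes satisfy $\big|\log|z_j|\big|\le\sqrt N\le2N/\tau$, so (ii) applies.
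\end{proof}

Part (iii) is the problem treated in \cite{KuMe17}. Each operation, including $\exp$ and $\log$ \cite{Br76}, has bit cost nearly linear in the precision. If the inputs are floating point numbers with $\cO(\log\frac n\varepsilon)$ bits in total, Theorem~\ref{thm:main} therefore gives the bit complexity $n\log\frac n\varepsilon\,\log^{\cO(1)}n$. Under \eqref{eq:hyp}, this carries the nearly linear bound of \cite{Mo21} and the error measure of \cite{ImMo23} over from integer to complex exponents. For integer exponents, \cite{ImMo23} also covers nodes outside the annulus in (ii), which the corollary does not.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Summary}

After scaling by its largest term, an exponential sum is concentrated near the set where a convex function and its conjugate have gap zero. We covered this set by pairs of parallelograms and showed that the associated one-dimensional Fourier transforms have linear total length. Three rounds of such transforms evaluate $N$ terms with complex $|\xi_k|\le N$ at $N$ complex nodes $|w_j|\le1$ in $\cO(N\log N+N\log^2\log\frac1\varepsilon)$ operations for $\e^{-N}\le\varepsilon<\frac13$, with an error relative to the largest term at each node. For $\varepsilon\ge\e^{-\sqrt N}$, the same bound replaces \eqref{eq:KM} for generalized polynomials in the unit disk.

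%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Auxiliary results}

The three lemmas below are essentially known, and we include proofs of the versions used above. The first is a form of fast multipoint evaluation; see \cite{KoSa13} for related precision estimates.

\begin{lemma}\label{lem:vandermonde}
Let $d$ be a power of two, $|z_k|\le2$, and $\zb V:=(z_k^r)_{0\le r<d,\,1\le k\le d}$. Then $\zb V$ and $\zb V^\top$ can be applied to a vector $\zb c$ in $\cO(d\log^2d)$ operations. If $\delta\le2^{-Cd}$ with a sufficiently large constant $C$, the error is at most $2^{\cO(d)}\delta\|\zb c\|_1$.
\end{lemma}

\begin{proof}
After scaling row $r$ by $4^{-r}$, we may assume $|z_k|\le\frac12$. For $t^d=1$,
\begin{equation*}
 \sum_{r=0}^{d-1}(\zb V\zb c)_rt^r=\sum_{k=1}^d\frac{c_k(1-z_k^d)}{1-z_kt}=\frac{P(t)}{Q(t)},\qquad Q(t):=\prod_{k=1}^d(1-z_kt).
\end{equation*}
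Add the fractions along a binary tree, multiplying polynomials by FFTs. Then evaluate $P$ and $Q$ at the $d$-th roots of unity, divide, and apply an inverse FFT. Once the denominators are known, this factors $\zb V$ into $\cO(\log d)$ matrices. Each of them, and its transpose, is applied in $\cO(d\log d)$ operations.

The coefficients of a denominator of degree $m$ have $1$-norm at most $2^m$. On each level, the error relative to this bound at most triples and increases by $d^{\cO(1)}\delta$, so it stays below $d^{\cO(1)}\delta$. Moreover, $|Q|\ge2^{-d}$ on the unit circle. Thus the factors have norm bounds whose product is $2^{\cO(d)}$, and each is applied with error $2^{\cO(d)}\delta$ relative to its bound. Summing these errors proves the claim.
\end{proof}

The second lemma follows from the estimates for Macbeath regions in \cite{BaLa88}. In the plane there is a short direct argument.

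\begin{lemma}\label{lem:macbeath}
Let $K\subset\R^2$ be a convex body and $M_K(\xi):=\{\eta:\xi\pm\eta\in K\}$. Then $\int_K|M_K(\xi)|^{-1/2}\,\dd\xi=\cO(|K|^{1/2})$.
\end{lemma}

\begin{proof}
The claim is affinely invariant. By John's theorem we may assume that $K$ lies between the disks of radii $1$ and $2$ about the origin. Let $p(s)$ parametrize $\partial K$ by arc length; the perimeter lies in $[2\pi,4\pi]$. The coordinates $\xi=(1-d)p(s)$, $0<d<1$, have Jacobian at most $2$. The disk of radius $d$ about any such point lies in $K$, so $|M_K(\xi)|\ge d^2$. It remains to treat $d\le\frac12$.

Set $t:=d^{3/5}$, and let $\vartheta(s)$ be the angle through which the tangent turns on $[s-t,s+t]$. Then $\int\vartheta(s)\,\dd s=4\pi t$, so the set where $\vartheta>d/t$ has measure at most $4\pi d^{1/5}$. For almost all other $s$, we have $|p(s\pm t)-p(s)\mp tp'(s)|\le d$. The points $\xi\pm(1-d)tp'(s)$ are then within distance $d$ of $(1-d)p(s\pm t)$ and hence lie in $K$. The convex set $M_K(\xi)$ thus contains $\pm\frac t2p'(s)$ and the disk of radius $d$, so $|M_K(\xi)|\ge td$. Consequently,
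\begin{equation*}
 \int|M_K((1-d)p(s))|^{-1/2}\,\dd s\le4\pi(td)^{-1/2}+4\pi d^{1/5}d^{-1}=8\pi d^{-4/5},
\end{equation*}
which is integrable in $d$.
\end{proof}

The last lemma uses the hierarchy of Dobkin and Kirkpatrick \cite{DoKi90}; see \cite{Ep92} for more general queries.

\begin{lemma}\label{lem:polytope}
Let a polytope $P\subset\R^3$ be given by $m$ halfspaces or as the convex hull of $m$ points. After $\cO(m\log m)$ operations, a linear function can be maximized over $P$, or over a nonempty section of $P$ by a plane, in $\cO(\log m)$ operations.
\end{lemma}

\begin{proof}
The $\cO(m)$ faces of $P$ are found in $\cO(m\log m)$ operations \cite{PrSh85}. If $P$ is flat, binary search suffices. Otherwise, \cite{DoKi90} constructs in linear time polytopes $P=P_0\subset\dots\subset P_h$, where $h=\cO(\log m)$ and $P_h$ has bounded size. Here $P_{i+1}$ arises from $P_i$ by omitting the inequalities of pairwise nonadjacent facets with $\cO(1)$ edges each. The facets visible from an exterior point are connected under adjacency, so a point of $P_{i+1}$ violates at most one omitted inequality. Store this inequality with each vertex of $P_{i+1}$, and link each edge to what remains of it in $P_i$.

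A query passes from $P_h$ to $P_0$ and maintains an optimal point together with an edge that contains it. If the point violates an omitted inequality, then so does an endpoint of the edge, and this is detected in constant time. In that case, by convexity, a new optimal point lies on the corresponding facet, which has bounded size. Otherwise the point remains optimal.
\end{proof}

\end{document}
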